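\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\opsl}{\textsf{oPSL}}
\newcommand{\psl}{\textsf{PSL}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Paths}{\mathsf{Paths}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\form}{\mathfrak{a}}
\newcommand{\ThR}{\mathrm{Th}(\mathbb{R})}
\newcommand{\blank}{\mathit{blank}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\cell}{\mathit{cell}}

\begin{document}

\title{Model Checking Memoryless Probabilistic Strategy Logic with Degrees of Observability is EXPSPACE-Complete}
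\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Model Checking Memoryless \opsl\ is EXPSPACE-Complete}
\institute{}
\maketitle

\begin{abstract}
Opacity Probabilistic Strategy Logic (\opsl) describes how much an agent can learn about the temporal behaviour of a stochastic multi-agent system. For memoryless randomised strategies, Mu, Motamed, Alechina and Logan gave a model checking procedure that uses space triple exponential in the sentence and double exponential in the system. We show that this problem is EXPSPACE-complete, even on one fixed Markov chain. For every fixed sentence it is in PSPACE, and for some fixed sentence it is PSPACE-complete. We also classify the memoryless problem when the temporal properties whose degree of observability is measured have bounded length, a case that includes all of Probabilistic Strategy Logic. It is then polynomial-time equivalent to the first-order theory of the reals, and it is PSPACE-complete if the nesting of quantifier blocks is bounded as well.
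\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in a Multi-Agent System (MAS) usually sees only part of an execution, but that part may be enough to reveal a secret. How often this happens depends on the strategies of all the agents. A security requirement for such a system therefore has to speak about strategies, probabilities and observations together. Mu, Motamed, Alechina and Logan~\cite{MMAL} proposed \emph{Opacity Probabilistic Strategy Logic} (\opsl) for this purpose. It adds two constructs to Probabilistic Strategy Logic (\psl)~\cite{PSL}: an observability operator, and a term for the \emph{degree} to which a temporal property is observable.

Model checking \opsl\ is undecidable for unrestricted strategies. The main result of~\cite{MMAL} is that for memoryless randomised strategies it is decidable, in space triple exponential in the sentence and double exponential in the system. No lower bound is given there.

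This paper determines the complexity of the problem. Throughout, strategies are memoryless and randomised, and systems are finite, with rational probabilities given in tables. Our contributions are the following.
\begin{itemize}
\item Model checking \opsl\ is in EXPSPACE, and in PSPACE for each fixed sentence. Both bounds are two exponentials below those of~\cite{MMAL}. They also improve the bounds of~\cite{PSL} for the smaller logic \psl.
\item Both bounds are optimal for \opsl. On one fixed Markov chain it is EXPSPACE-hard even to tell degree of observability $0$ from degree $1$.
\item If the arguments of degree terms have bounded length, as in \psl, the problem is polynomial-time equivalent to the first-order theory $\ThR$ of the ordered field of reals. If the nesting of quantifier blocks is also bounded, it is PSPACE-complete.
\end{itemize}
Table~\ref{tab} compares these results with the earlier ones. The procedure of~\cite{MMAL} quantifies over real variables indexed by the states of a large automaton, and the cost of real arithmetic is very sensitive to the number of variables. We solve for these variables by determinants before any quantifier is eliminated. Only the polynomially many variables that describe strategies remain. The resulting polynomials have enormous degree, but the space needed is polylogarithmic in the degree.

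\begin{table}[t]
\centering
\caption{Model checking with memoryless strategies. The block depth $k$ and the secret length $\ell$ are defined in Section~\ref{sec:logic}.}
\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Problem & Earlier upper bound & This paper\\
\hline
\opsl & 3EXPSPACE \cite{MMAL} & EXPSPACE-complete\\
\opsl, fixed sentence & 2EXPSPACE \cite{MMAL} & PSPACE (complete for some)\\
\opsl, bounded $\ell$ & 3EXPSPACE \cite{MMAL} & equivalent to $\ThR$\\
\opsl, bounded $k$ and $\ell$ & 3EXPSPACE \cite{MMAL} & PSPACE-complete\\
\psl & 3EXPSPACE \cite{PSL} & equivalent to $\ThR$\\
\psl, fixed sentence & EXPSPACE \cite{PSL} & in PSPACE\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:logic} recall the models and the logic. Section~\ref{sec:veri} states the theorems, gives the algorithm and analyses it, and Section~\ref{sec:concl} concludes. The lower bounds and the equivalence with $\ThR$ are proved in the Appendix.

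\section{Related Work}
\label{sec:related}
Memoryless randomised strategies were encoded in real arithmetic for Stochastic Game Logic by Baier et al.~\cite{SGL}, and for \psl\ by Aminof et al.~\cite{PSL}. The latter obtain exponential space overall for a fragment in which every temporal operator directly follows a probabilistic operator and probabilistic terms have bounded nesting depth. Our exponential space bound needs neither restriction. Recently Mu~\cite{Mu26} gave an EXPTIME procedure for a strategic logic of bias whose temporal operators apply only to propositional conditions. From~\cite{MMAL,PSL} we keep the encoding of strategies. From~\cite{MMAL} we also keep the pairing of paths for the observability operator, and the determinised automaton that guesses an indistinguishable path.

Courcoubetis and Yannakakis~\cite{CY} showed that checking Markov chains against \ltl\ does not require deterministic automata. Our linear system for probabilistic terms is a variant of those obtained from separated automata by Couvreur et al.~\cite{CSS} and, for parametric chains, by Li et al.~\cite{Li}. We eliminate quantifiers with Renegar's parallel algorithm~\cite{Ren}. Its ability to handle exponentially large polynomials in few variables in polynomial space has been exploited in~\cite{KP,BDLZ}. Our reduction to $\ThR$ uses the classical device for sharing subformulas~\cite{SM,FR}, and is in the spirit of Cucker's simulation of parallel real computation by alternation~\cite{Cuc}.

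The probability of disclosing a secret has been studied for Markov chains and Markov decision processes~\cite{BMS,BCS,BHL}. Our PSPACE lower bound is the familiar reduction from automaton universality to opacity (see~\cite{CDM}), and is included for completeness. Our EXPSPACE lower bound uses a hidden proposition to select two positions that lie exponentially far apart. This idea goes back to quantified temporal logic~\cite{SVW}, and Bollig et al.~\cite{BFNZ} use hidden tags in this way for epistemic logic with past. We adapt it to obtain a fixed chain and a gap between degrees $0$ and $1$.

\section{Partially Observable MAS}
\label{sec:model}
We use the models of~\cite{MMAL}. Let $\Dist(X)$ be the set of probability distributions on a finite set $X$.

\begin{definition}
A \emph{partially observable multi-agent system} $\M$ consists of:
\begin{itemize}
\item finite sets $\Ag$, $S$, $\Act$ and $\mathsf{Ap}$ of agents, states, actions and propositions;
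\item a transition function $T\colon S\times\Act^\Ag\to\Dist(S)$ and a labelling $L\colon S\to2^{\mathsf{Ap}}$;
\item for each agent $i$, maps $\obs_i^{\mathsf a}\colon\Act^\Ag\to\Theta_{\mathsf a}$ and $\obs_i^{\mathsf s}\colon S\to\Theta_{\mathsf s}$ into finite sets of observables. We put $\obs_i(\alpha,t)=(\obs_i^{\mathsf a}(\alpha),\obs_i^{\mathsf s}(t))$.
\end{itemize}
\end{definition}
The size $|\M|$ is the length of the tables of these functions, with probabilities written as fractions in binary.

A \emph{step} is a triple $(t,\alpha,t')$ with $T(t,\alpha)(t')>0$. A \emph{path} is an infinite sequence $\pi=s_0\alpha_0s_1\alpha_1\cdots$ of consecutive steps, and $\Paths(s)$ is the set of paths with $s_0=s$. Two paths from $s$ are \emph{equivalent for $i$} if they give the same word $\obs_i(\alpha_0,s_1)\obs_i(\alpha_1,s_2)\cdots$. For $X\subseteq\Paths(s)$, the set $\obs_i^\sim(X)$ consists of the paths from $s$ that are equivalent for $i$ to a member of $X$.

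A (memoryless) \emph{strategy} is a map $\sigma\colon\Theta_{\mathsf s}\to\Dist(\Act)$. A profile $\boldsymbol\sigma=(\sigma_j)_{j\in\Ag}$ induces the Markov measure $\mu_{s,\boldsymbol\sigma}$ on $\Paths(s)$, under which the step $(t,\alpha,t')$ is taken from $t$ with probability $T(t,\alpha)(t')\prod_{j}\sigma_j(\obs_j^{\mathsf s}(t))(\alpha^j)$.

\section{The Logic \opsl}
\label{sec:logic}
\begin{definition}[\cite{MMAL}]
State formulas, path formulas and terms are generated by
\begin{align*}
\varphi&::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\exists x.\varphi\mid\tau\bowtie\tau\mid\odot_i\Phi\\
\Phi&::=\varphi\mid\neg\Phi\mid\Phi\lor\Phi\mid\X\Phi\mid\Phi\U\Phi\\
\tau&::=c\mid\tau^{-1}\mid\tau+\tau\mid\tau\times\tau\mid\PP_\beta(\Phi)\mid\DD_{\beta,i}(\Phi)
\end{align*}
where $p\in\mathsf{Ap}$, $x$ is a strategy variable, ${\bowtie}\in\{<,=,>\}$, $i\in\Ag$, $c\in\mathbb Q$, and the \emph{binding} $\beta$ maps agents to variables.
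\end{definition}
Allowing $\le$ and $\ge$ changes nothing below. \psl\ is the fragment without $\odot$ and $\DD$. A \emph{sentence} is a state formula without free variables.

With memoryless strategies, state formulas are evaluated at a state $s$ under a valuation $\nu$ that maps variables to strategies. Propositions, connectives and temporal operators have their usual meaning, and $\exists x$ ranges over strategies. Let $[\Phi]$ be the set of paths from $s$ that satisfy $\Phi$ under $\nu$, and let $\mu=\mu_{s,\nu\circ\beta}$. Then:
\begin{itemize}
\item $s,\nu\Vdash\odot_i\Phi$ iff $[\Phi]\cap\obs_i^\sim([\neg\Phi])=\emptyset$;
\item $\PP_\beta(\Phi)$ has value $\mu([\Phi])$;
\item $\DD_{\beta,i}(\Phi)$ has value $\mu\big([\Phi]\setminus\obs_i^\sim([\neg\Phi])\big)/\mu([\Phi])$.
\end{itemize}
A term is undefined if its arithmetic involves a division by zero, and a comparison with an undefined side is false. The \emph{model checking problem} asks whether a given sentence holds at a given state of a given system.

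We read a path formula $\Phi$ as an \ltl\ formula over the set $\Max(\Phi)$ of its maximal state subformulas. We write $\F\Phi$ for $\mathtt{true}\U\Phi$, and treat $\forall x$, meaning $\neg\exists x\neg$, as a quantifier. A \emph{block} is a maximal string of consecutive quantifiers of the same kind. It counts as one node of the syntax tree.

\begin{definition}
The \emph{secret length} $\ell$ of a sentence is the greatest length, as an \ltl\ formula, of the argument of a $\DD$-term in it, or $0$ if there is none. Its \emph{block depth} $k$ is the greatest number of blocks on a branch, after every proper subsentence has been detached to form a syntax tree of its own.
\end{definition}

\begin{example}
Let $\Phi$ be an \ltl\ goal of agent $1$. The sentence
\[
\exists x_1\exists x_2.\Big(\DD_{(x_1,x_2),2}(\F p)<\tfrac1{10}\ \land\ \forall y.\neg\big(\PP_{(y,x_2)}(\Phi)>\PP_{(x_1,x_2)}(\Phi)\big)\Big)
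\]
asks for a profile in which agent $1$ plays a best response and a visit to $p$ is rarely revealed to agent $2$. It has $k=2$ and $\ell=3$, however long $\Phi$ is.
\end{example}

\section{Verification of \opsl}
\label{sec:veri}
Fix a system $\M$ and a sentence $\varphi$, and put $n=|\M|+|\varphi|$.

\begin{theorem}\label{thm:main}
Model checking \opsl\ with memoryless strategies is EXPSPACE-complete, and is EXPSPACE-hard on a fixed system. It is in PSPACE for every fixed sentence, and PSPACE-complete for some fixed sentence.
\end{theorem}

The upper bounds come from a finer estimate.

\begin{theorem}\label{thm:space}
Model checking \opsl\ with memoryless strategies can be done in space $n^{O(k+1)}\,2^{O(\ell)}$. For all fixed $k_0\ge1$ and $\ell_0\ge0$, it is PSPACE-complete on sentences with $k\le k_0$ and $\ell\le\ell_0$.
\end{theorem}

\begin{theorem}\label{thm:reals}
For every fixed $\ell_0\ge0$, model checking \opsl\ sentences with $\ell\le\ell_0$ and memoryless strategies is equivalent to $\ThR$ under polynomial-time many-one reductions. The same holds for \psl.
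\end{theorem}

\subsection{Model Checking Algorithm}
For each variable $x$ of $\varphi$, each $\theta\in\Theta_{\mathsf s}$ and each action $a$, let the real variable $r_{x,\theta,a}$ be the probability that $x$ plays $a$ on observing $\theta$. There are $N\le n^3$ such variables, and we may assume $N\ge1$. We identify valuations with the points $r$ of the resulting product of simplices $\Delta\subseteq\mathbb R^N$. Under a binding $\beta$, the probability of a step is the polynomial
\[
\pr(t,\alpha,t')=T(t,\alpha)(t')\prod_{j\in\Ag}r_{\beta(j),\obs_j^{\mathsf s}(t),\alpha^j}.
\]

An integer polynomial in $r$ has \emph{height} at most $h$ if its degree and the bit lengths of its coefficients are at most $2^h$. A quantifier-free formula has height at most $h$ if its polynomials do and it has at most $2^h$ atoms and connectives. We write polynomials as full lists of coefficients, so these objects have length $2^{O(Nh)}$. Put $\hat n=n2^\ell$.

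Space always means work space, and intermediate results are never stored. We use the standard fact that a composition of $j$ maps, each computable in space $h$ with input and output of length at most $2^h$, is computable in space $O(jh)$ by recomputing bits on demand. We also use the following published results.
\begin{description}
\item[(R1)] Whether an \ltl\ formula has positive probability in a finite Markov chain depends only on the labelled graph of the chain, and deciding it is PSPACE-complete~\cite{CY}. Whether some infinite path from a vertex of a labelled graph satisfies an \ltl\ formula is decidable in PSPACE~\cite{SC}.
\item[(R2)] A B\"uchi automaton with $m$ states has an equivalent deterministic Rabin automaton with $O(m)$ pairs whose states are words of length $m^{O(1)}$. Its initial state, its transitions and membership in its pairs are computable in time polynomial in the size of the B\"uchi automaton~\cite{Saf}.
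\item[(R3)] The determinant of an integer matrix is computable in uniform NC, and hence in space polylogarithmic in the length of the matrix~\cite{Ber}.
\item[(R4)] Let $\form$ be a quantifier-free formula of height at most $h\ge1$ in $N$ variables. A block of existential quantifiers in front of $\form$ can be eliminated in space $(Nh)^{O(1)}$, giving a formula of height $O(N^2h)$.
\end{description}
Statement (R4) is the one-block case of~\cite[Part~I, Theorem~1.2]{Ren}. For $m$ polynomials of degree at most $d\ge2$ and bit length $b$, that theorem gives $(md)^{O(N^2)}$ atoms, of degree $(md)^{O(N)}$ and bit length $(b+N)(md)^{O(N)}$. It takes parallel time $(\log b)(N\log(md))^{O(1)}$ in the bit model, plus the time to evaluate the Boolean structure of $\form$ on a sign vector, which here is $h^{O(1)}$. The space bound follows from the usual polynomial simulation of parallel time by space, as in~\cite{KP,BDLZ}.

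\paragraph{Patterns}
A \emph{test} is a subformula $\psi$ of the form $\tau\bowtie\tau'$ or $\odot_i\Phi$. Let $\Max(\psi)$ be the set of its maximal proper state subformulas. A \emph{pattern} for $\psi$ is a pair $(E,\lambda)$, where
\begin{itemize}
\item $E$ is a set of coordinates containing at least one $(x,\theta,a)$ for each $x$ and $\theta$;
\item $\lambda$ is a map $\Max(\psi)\times S\to\{0,1\}$.
\end{itemize}
A pattern takes $n^{O(1)}$ bits. Let $\Delta_E$ be the set of $r\in\Delta$ whose positive coordinates are exactly those in $E$. We say that $r$ \emph{has} the pattern $(E,\lambda)$ if $r\in\Delta_E$, and $\lambda(\chi,t)=1$ exactly when $t,r\Vdash\chi$. Every $r\in\Delta$ has exactly one pattern.

Fix a test, a pattern $(E,\lambda)$ and a state $s$. Until the end of Lemma~\ref{lem:test}, path formulas are evaluated with the labelling $\lambda$, so that $[\Phi]$ does not depend on $r$. For a binding $\beta$, write $\mu_t$ for the measure on $\Paths(t)$ given by $r$ and $\beta$. The steps of positive probability are the same for all $r\in\Delta_E$, and we call them \emph{$E$-steps}.

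\begin{definition}
A \emph{presentation} of $f\colon\Delta_E\to\mathbb R$ consists of a matrix $A$ and a vector $b$ over $\mathbb Z[r]$, and a $0/1$ vector $c$, such that for every $r\in\Delta_E$ the system $A(r)z=b(r)$ has exactly one real solution $z$, and $f(r)=c^{\mathsf T}z$. It has \emph{cost} $h$ if its dimensions are at most $2^h$, its entries have height at most $h$, and it is computable in space $h$ from the data fixed above.
\end{definition}
The systems below have rational coefficients. We make them integral by multiplying by the product of all denominators in $T$.

\paragraph{Probabilistic terms}
A deterministic automaton for $\Phi$ would be too large for Theorems~\ref{thm:space} and~\ref{thm:reals}. Following~\cite{CSS,Li}, we use instead that truth values of subformulas are determined backwards along a path.

\begin{lemma}\label{lem:prob}
For a term $\PP_\beta(\Phi)$ or $\DD_{\beta,i}(\Phi)$ of the test, the function $r\mapsto\mu_s([\Phi])$ has a presentation of cost $n^{O(1)}$.
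\end{lemma}
\begin{proof}
Let $C$ be the set of \ltl\ subformulas of $\Phi$, and let $\tp(\pi)\subseteq C$ consist of those true at the start of $\pi$. The expansion laws for $\X$ and $\U$ give a polynomial-time function $\pre\colon S\times2^C\to2^C$ with $\tp(t\alpha\pi)=\pre(t,\tp(\pi))$.

For $a\subseteq C$ put $p(t,a)=\mu_t(\tp=a)$, and let $Z=\{(t,a)\mid p(t,a)>0\}$. The event $\tp=a$ is expressed by an \ltl\ formula of polynomial length. By (R1), the set $Z$ is the same for all $r\in\Delta_E$, and membership in it is decidable in space $n^{O(1)}$. Consider the system
\begin{align}
z(t,a)&=\sum_{\alpha,t'}\pr(t,\alpha,t')\sum_{a':\,\pre(t,a')=a}z(t',a')&&(t\in S,\ a\subseteq C),\label{e1}\\
\textstyle\sum_a z(t,a)&=1&&(t\in S),\label{e2}\\
z(t,a)&=0&&((t,a)\notin Z).\label{e3}
\end{align}
By the Markov property $p$ is a solution, and $\mu_s([\Phi])=\sum_{a\ni\Phi}p(s,a)$. It remains to prove uniqueness.

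Fix $r\in\Delta_E$, a solution $z$ and a pair $(t,a)$. For a path from $t$ with states $t_0t_1\cdots$, define
\[
B_j=\{a'\mid\pre(t_0,\pre(t_1,\dots\pre(t_{j-1},a')\dots))=a\},\qquad Y_j^z=\sum_{a'\in B_j}z(t_j,a').
\]
Applying \eqref{e1} $j$ times shows that $Y_j^z$ has expectation $z(t,a)$ under $\mu_t$.

The variable $Y_j^p$ is the conditional probability of $\tp=a$ given the first $j$ steps. By L\'evy's zero--one law it converges almost surely to the indicator $I$ of this event. All the $Y_j^p$ take values in one finite set, so almost surely $Y_j^p=I$ for all large $j$.

If $Y_j^p=0$, then $B_j$ contains no $a'$ with $(t_j,a')\in Z$, and so $Y_j^z=0$ by \eqref{e3}. If $Y_j^p=1$, then $B_j$ contains every such $a'$, and so $Y_j^z=1$ by \eqref{e2} and \eqref{e3}. Hence $Y_j^z\to I$ almost surely. The $Y_j^z$ are uniformly bounded, so taking expectations gives $z(t,a)=p(t,a)$.\qed
\end{proof}

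\paragraph{Degree of observability terms}
Every path that violates $\Phi$ belongs to $\obs_i^\sim([\neg\Phi])$. The numerator of $\DD_{\beta,i}(\Phi)$ is therefore $1-\mu_s(\obs_i^\sim([\neg\Phi]))$.

\begin{lemma}\label{lem:deg}
For a term $\DD_{\beta,i}(\Phi)$ of the test, the function $r\mapsto\mu_s(\obs_i^\sim([\neg\Phi]))$ has a presentation of cost $\hat n^{O(1)}$.
\end{lemma}
\begin{proof}
Construct, in time $2^{O(\ell)}$, a B\"uchi automaton for $\neg\Phi$ with states $Q$, initial state $q_0$ and accepting set $F$. Define a second B\"uchi automaton over $\Theta_{\mathsf a}\times\Theta_{\mathsf s}$, with states $S\times Q$, initial state $(s,q_0)$ and accepting set $S\times F$. It moves from $(t,q)$ to $(t',q')$ on the letter $o$ if
\begin{itemize}
\item the first automaton moves from $q$ to $q'$ on $\lambda(\cdot,t)$, and
\item $o=\obs_i(\alpha,t')$ for some step $(t,\alpha,t')$, which need not be an $E$-step.
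\end{itemize}
It accepts exactly the observation words of paths in $[\neg\Phi]$. Apply (R2), and let $d_0$ and $\delta$ be the initial state and transition function of the Rabin automaton.

Form a product chain in which an $E$-step $(t,\alpha,t')$ leads from $(t,d)$ to $(t',\delta(d,\obs_i(\alpha,t')))$ with probability $\pr(t,\alpha,t')$. Keep the vertices reachable from $(s,d_0)$. The graph of this chain is the same for all $r\in\Delta_E$. Its vertices are words of length $\hat n^{O(1)}$, so reachability is decidable in space $\hat n^{O(1)}$ by Savitch's theorem.

Call a vertex $v$ \emph{good} if every vertex reachable from $v$ can reach $v$, and the automaton states reachable from $v$ satisfy some Rabin pair. Call $v$ \emph{bad} if it reaches no good vertex. Both properties are decidable in space $\hat n^{O(1)}$, by enumerating vertices and pairs. The good vertices form the accepting terminal strongly connected components, so the required probability is that of reaching a good vertex. By the standard theory of finite chains~\cite[Chapter~10]{BK}, it is the entry $z(s,d_0)$ of the unique solution of the following system: $z=1$ at good vertices, $z=0$ at bad vertices, and elsewhere
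\[
z(t,d)=\sum_{E\text{-steps }(t,\alpha,t')}\pr(t,\alpha,t')\,z\big(t',\delta(d,\obs_i(\alpha,t'))\big).
\]
This system can be written out in space $\hat n^{O(1)}$.\qed
\end{proof}

\paragraph{Inequalities and full observability formulas}
We now remove the unknowns $z$. When the test is $\odot_i\Phi$, let $\bowtie$ stand for $>$.

\begin{lemma}\label{lem:test}
Given a test $\psi$, a state $s$ and a pattern $\kappa=(E,\lambda)$, one can compute in space $\hat n^{O(1)}$ polynomials $u_{s,\kappa}$ and $v_{s,\kappa}$ of height $\hat n^{O(1)}$ such that, whenever $r$ has the pattern $\kappa$,
\[
s,r\Vdash\psi\quad\text{iff}\quad v_{s,\kappa}(r)\ne0\ \text{ and }\ u_{s,\kappa}(r)\,v_{s,\kappa}(r)\bowtie0.
\]
\end{lemma}
\begin{proof}
Suppose first that $\psi=\odot_i\Phi$. Take the graph on $S\times S$ whose edges are given by pairs of steps with the same observation for $i$. Then $\psi$ fails iff some infinite path from $(s,s)$ satisfies $\Phi$ in the first component and $\neg\Phi$ in the second. This depends only on $\lambda$, and is decidable in space $n^{O(1)}$ by (R1). Put $v_{s,\kappa}=1$ and let $u_{s,\kappa}\in\{0,1\}$ be the truth value.

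Next, let $(A,b,c)$ be a presentation of $f$ of cost $h\ge n$. For $r\in\Delta_E$ the solution is unique, so $A(r)$ has full column rank and $G=A^{\mathsf T}A$ is invertible at $r$. Thus, on $\Delta_E$,
\begin{equation}\label{e4}
f=c^{\mathsf T}G^{-1}A^{\mathsf T}b=-\det\begin{pmatrix}G&A^{\mathsf T}b\\c^{\mathsf T}&0\end{pmatrix}\Big/\det G.
\end{equation}
By the Leibniz formula there are explicit bounds $d,e\le2^{h^{O(1)}}$ such that both determinants have degree less than $d$ and coefficients of absolute value less than $2^{e-1}$. Substitute $2^{ed^{j-1}}$ for the $j$th variable, for $j=1,\dots,N$. This gives integer matrices of length $2^{h^{O(1)}}$, whose determinants are computable in space $h^{O(1)}$ by (R3). Add $\sum_{j<d^N}2^{e-1}2^{ej}$ to each result. The digits of the sum in base $2^e$ are then the coefficients of the polynomial, each increased by $2^{e-1}$. So the numerator and denominator in \eqref{e4} have height $h^{O(1)}$ and are computable in space $h^{O(1)}$.

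Now let $\psi$ be $\tau\bowtie\tau'$. We give each of its terms a pair $(u,v)$ such that, at points with pattern $\kappa$, the term is defined iff $v\ne0$, and then has value $u/v$. Constants are immediate. The probabilities of Lemmas~\ref{lem:prob} and~\ref{lem:deg} get their pairs from \eqref{e4}. Sum, product and inverse get, respectively,
\[
(uv'+u'v,\ vv'),\qquad(uu',\ vv'),\qquad(v^2,\ uv).
\]
A degree term is treated as $(1-\mu_s(\obs_i^\sim([\neg\Phi])))\times\mu_s([\Phi])^{-1}$. Let $(u_{s,\kappa},v_{s,\kappa})$ be the pair of $\tau+(-1)\times\tau'$. There are $O(n)$ operations in all. Each raises the height by $O(\log n)$ and takes space polynomial in $N$ and the height. The bounds follow by composition.\qed
\end{proof}

We can now give the algorithm. For each state subformula $\psi$, from the leaves upwards, and each state $s$, it produces a \emph{quantifier-free} formula $\form_{\psi,s}$ such that
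\begin{equation}\label{e5}
\text{for all }r\in\Delta:\qquad\form_{\psi,s}(r)\ \text{ iff }\ s,r\Vdash\psi.
\end{equation}

\paragraph{Atoms and Booleans}
The formula $\form_{p,s}$ is $\top$ if $p\in L(s)$, and $\bot$ otherwise. Negation and disjunction are translated by themselves.

\paragraph{Tests}
Write $\form^1$ for $\form$ and $\form^0$ for $\neg\form$. With the polynomials of Lemma~\ref{lem:test}, let
\[
\form_{\psi,s}=\bigvee_{\kappa=(E,\lambda)}\Big[r\in\Delta_E\ \land\bigwedge_{\chi\in\Max(\psi),\,t\in S}\form_{\chi,t}^{\lambda(\chi,t)}\ \land\ v_{s,\kappa}\ne0\ \land\ u_{s,\kappa}v_{s,\kappa}\bowtie0\Big].
\]
By induction, the first two conjuncts say that $r$ has the pattern $\kappa$. Lemma~\ref{lem:test} then gives \eqref{e5}.

\paragraph{Quantifier blocks}
Let $\psi=\exists x_1\dots\exists x_j.\chi$. Conjoin $\form_{\chi,s}$ with the constraints that the coordinates of $x_1,\dots,x_j$ form distributions, and quantify these coordinates existentially. Let $\form_{\psi,s}$ be the result of applying (R4). A universal block is handled by negating before and after this step.

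\paragraph{Sentences}
If $\psi$ is a sentence, the formula just produced is constant on $\Delta$. We evaluate it at a $0/1$ point of $\Delta$, where each polynomial is a sum of some of its coefficients, and replace it by $\top$ or $\bot$. For $\psi=\varphi$ this is the answer.

\subsection{Complexity}
\begin{proof}[of Theorem~\ref{thm:space}]
The polynomials from Lemma~\ref{lem:test} have height $\hat n^{O(1)}$. A connective or a test adds at most $n^{O(1)}$ to the greatest height of its ingredients, since there are $2^{n^{O(1)}}$ patterns. A block multiplies the height by $n^{O(1)}$, by (R4). A sentence passes only $\top$ or $\bot$ to the formula above it. A branch has at most $n$ nodes, and at most $k$ blocks between two such replacements. All heights are therefore at most
\[
H=\hat n^{O(1)}\,n^{O(k)}=n^{O(k+1)}\,2^{O(\ell)}.
\]
The algorithm is a composition of at most $n$ stages. Each stage appends the formulas $(\form_{\psi,s})_{s\in S}$ for one subformula $\psi$ to the list produced so far. The lists have length $2^{(nH)^{O(1)}}$, and each stage runs in space $(nH)^{O(1)}$ by Lemma~\ref{lem:test} and (R4). The total space is $(nH)^{O(1)}=n^{O(k+1)}2^{O(\ell)}$.

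This is polynomial when $k$ and $\ell$ are bounded. For hardness, regard a Markov chain as a system with one agent and one action. By (R1), checking $\exists x.\PP_x(\Phi)>0$ for \ltl\ formulas $\Phi$ is PSPACE-hard, and these sentences have $k=1$ and $\ell=0$.\qed
\end{proof}

The next two lower bounds are proved in Appendix~\ref{app:lower}. Both use one agent and one action, so there is only one strategy.

\begin{proposition}\label{prop:exp}
There are a system $\M^*$, a state $s^*$, an EXPSPACE-complete language $K$ and a polynomial-time map from words $w$ to \ltl\ formulas $\Phi_w$ such that $\DD_{x,1}(\Phi_w)$ has value $1$ at $s^*$ if $w\in K$, and value $0$ otherwise.
\end{proposition}

\begin{proposition}\label{prop:ps}
Model checking the sentence $\exists x.\DD_{x,1}(\F p)>0$ is PSPACE-hard.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $k,\ell\le|\varphi|$, Theorem~\ref{thm:space} gives space $(|\M|+|\varphi|)^{O(|\varphi|)}$. This is exponential in general and polynomial for fixed $\varphi$. The lower bounds follow from Proposition~\ref{prop:exp}, using the sentences $\exists x.\DD_{x,1}(\Phi_w)>0$, and from Proposition~\ref{prop:ps}.\qed
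\end{proof}

Proposition~\ref{prop:exp} also shows that approximating a degree of observability with additive error below $1/2$ is EXPSPACE-hard. At block depth $1$, the logic without $\DD$ is in PSPACE while the full logic is EXPSPACE-complete. At that depth, then, measuring observability is strictly harder than testing it with $\odot$. Theorem~\ref{thm:reals} is proved in Appendix~\ref{app:reals}.

\section{Conclusions and Future Work}
\label{sec:concl}
With memoryless strategies, model checking \opsl\ is EXPSPACE-complete, and polynomial space suffices for each fixed sentence. Only two features of a sentence can take the problem beyond polynomial space. Long arguments of degree terms make it EXPSPACE-hard on their own. Deeply nested quantifier blocks, on their own, make it exactly as hard as real arithmetic. Temporal goals, nested probabilistic terms and the operator $\odot$ can be used freely.

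Two questions remain. Our PSPACE lower bound for a fixed sentence uses a degree term, and we do not determine the exact complexity of fixed \psl\ sentences. It would also be useful to find conditions on observation functions under which long secrets can be handled in polynomial space.

\appendix
\section*{Appendix}

\section{The Lower Bounds}
\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:exp}}
\paragraph{Computations}
Fix a deterministic one-tape machine for an EXPSPACE-complete language $K$. For an input $w$, choose $m\ge1$ polynomial in $|w|$ so that the computation fits in $W=2^m$ cells, of which the first and last are blank and never visited. Let halting configurations repeat forever. We may assume that the machine accepts in a unique non-initial state while scanning a blank.

Concatenating the configurations gives a sequence $c_0c_1\cdots$ over the fixed alphabet $\Gamma$ of tape symbols and state--symbol pairs. There are a fixed $f\colon\Gamma^3\to\Gamma$, a fixed $\acc\in\Gamma$, and a number $1\le q<W$ such that:
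\begin{itemize}
\item $c_0\cdots c_{q-1}$ is computable from $w$ in polynomial time, and $c_q=\dots=c_W=\blank$;
\item $c_{j+W+1}=f(c_j,c_{j+1},c_{j+2})$ for all $j\ge0$;
\item $\acc$ occurs in the sequence iff $w\in K$, and it does not occur in $c_0\cdots c_W$.
\end{itemize}

\paragraph{The system}
A state of $\M^*$ consists of a \emph{letter} from $\Gamma\uplus\{\mathtt0,\mathtt1,\#\}$ and a bit saying whether the state is \emph{marked}. From every state, the next state is uniformly distributed over all states. There is a proposition for each letter, and a proposition $\mrk$. The agent observes only the letter. Let $s^*$ be any unmarked state. Two paths from $s^*$ are equivalent iff they differ only in their marks, and almost every path contains every finite sequence of states.

\paragraph{The formula}
A \emph{record} is a word of length $R=m+1$. It consists of a letter of $\Gamma$, its \emph{content}, followed by an $m$-bit \emph{address}, least significant bit first. Let $@\Psi$ abbreviate $\neg\mrk\U(\mrk\land\Psi)$, which says that $\Psi$ holds at the first mark from the current position onwards.

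Let $\mathit{inc}$ say that the $2R$ letters starting at the current position form two records with consecutive addresses modulo $W$. This formula has polynomial length. It fixes which positions carry bits and which carry letters of $\Gamma$, and requires for $1\le b\le m$ that $\X^b\mathtt1$ and $\X^{R+b}\mathtt1$ differ iff $\bigwedge_{1\le b'<b}\X^{b'}\mathtt1$. Put $\cell=\bigvee_{\gamma\in\Gamma}\gamma$ and $\mathit{zero}=\bigwedge_{b=1}^m\X^b\mathtt0$, and define
\begin{align*}
\mathit{init}&=\mathit{zero}\land\textstyle\bigwedge_{j<q}\X^{jR}c_j\land\X^{qR}\big((\cell\to\blank)\U(\blank\land\mathit{zero})\big),\\
\mathit{same}&=\cell\land\textstyle\bigwedge_{b=1}^m(\X^b\mathtt1\leftrightarrow@\X^b\mathtt1),\\
\mathit{link}&=\neg\mrk\land\mathit{same}\land\X\big((\neg\mrk\land\neg\mathit{same})\U(\mrk\land\cell)\big),\\
\mathit{rule}&=\textstyle\bigwedge_{\gamma_0,\gamma_1,\gamma_2\in\Gamma}\big((\gamma_0\land\X^R\gamma_1\land\X^{2R}\gamma_2)\to@\X^Rf(\gamma_0,\gamma_1,\gamma_2)\big),\\
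\Psi_w&=\mathit{init}\land\Big(\big(\cell\to(\mathit{inc}\land(\mathit{link}\to\mathit{rule}))\big)\U\acc\Big),\\
\Phi_w&=\F(\#\land\X\Psi_w).
\end{align*}
The formula $\Phi_w$ is computable in polynomial time.

A \emph{candidate} in a path is a sequence of records numbered $0,\dots,J$, with $J>W$, that directly follows a letter $\#$ and has the following properties. Record $j$ has address $j\bmod W$. The contents $d_0\cdots d_J$ begin with $c_0\cdots c_W$, and $d_J$ is the only $\acc$ among them. Candidates depend only on the letters of the path. They are pairwise disjoint, since they contain no $\#$ and each $\#$ is followed by at most one.

\begin{lemma}\label{lem:cand}
If $\#\land\X\Psi_w$ holds at a position, then a candidate follows it.
\end{lemma}
\begin{proof}
By $\mathit{init}$, a record with address $0$ follows. The main until of $\Psi_w$ is witnessed by the first later occurrence of $\acc$. By $\mathit{inc}$, each record starting before that occurrence is followed by a record with the next address. So this $\acc$ is the content of some record $J$, and records $0,\dots,J$ have the required addresses.

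We claim that $d_j=c_j$ for $j\le\min(J,W)$. For $j<q$ this is stated in $\mathit{init}$. For $j\ge q$, the records $q,\dots,j-1$ have nonzero addresses, so the until in $\mathit{init}$ is not witnessed before the start of record $j$. Hence $d_j=\blank=c_j$. Since $\acc$ does not occur in $c_0\cdots c_W$, it follows that $J>W$.\qed
\end{proof}

\begin{lemma}\label{lem:link}
Suppose a path contains adjacent records $j,\dots,j+W$ with consecutive addresses modulo $W$. Then $\mathit{link}$ holds at the start of record $j$ iff the first mark from there onwards is at the start of record $j+W$.
\end{lemma}
\begin{proof}
If the first mark is there, then $\mathit{same}$ holds at the start of record $j$ and at no later position before the mark. So $\mathit{link}$ holds.

Conversely, let $\mathit{link}$ hold. Then there is a first mark, it is at a strictly later position, and that position carries a letter of $\Gamma$. If it precedes record $j+W$, it starts a record whose address differs from that of record $j$. This contradicts $\mathit{same}$ at record $j$. If it comes after the start of record $j+W$, then records $j$ and $j+W$ have the same address and the same first mark. So $\mathit{same}$ also holds at the start of record $j+W$, which contradicts the until in $\mathit{link}$.\qed
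\end{proof}

\paragraph{The denominator}
Almost every path contains a candidate with $J=W+1$ in which every position is marked. The formula $\mathit{link}$ is false throughout this candidate, so $\Psi_w$ holds at its start. Thus $[\Phi_w]$ has probability $1$ for every $w$.

\paragraph{Accepted inputs}
Let $w\in K$, and let $J$ be least with $c_J=\acc$. Almost every path contains a $\#$ followed by records with contents $c_0,\dots,c_{J+W}$ and addresses $0,1,\dots$ modulo $W$. Place the marks arbitrarily. If $\mathit{link}$ holds at the start of a record $j<J$, then by Lemma~\ref{lem:link} the first mark starts record $j+W$. In that case $\mathit{rule}$ holds, because $c_{j+W+1}=f(c_j,c_{j+1},c_{j+2})$. The other requirements of $\Psi_w$ hold by construction. So all equivalent paths satisfy $\Phi_w$, and the degree of observability is $1$.

\paragraph{Rejected inputs}
Let $w\notin K$, and let $\pi$ be any path from $s^*$. Each candidate in $\pi$ contains $\acc$, so its contents deviate from $c_0c_1\cdots$. The first deviation has an index $j+W+1\le J$ with $j\ge0$, and then $d_{j+W+1}\ne f(d_j,d_{j+1},d_{j+2})$.

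Let $\pi'$ have the letters of $\pi$, one mark at the start of this record $j+W$ in each candidate, and no other marks. By Lemma~\ref{lem:link}, $\mathit{link}$ holds at the start of record $j$, while $\mathit{rule}$ fails there. So $\Psi_w$ fails at the start of every candidate, and $\pi'$ violates $\Phi_w$ by Lemma~\ref{lem:cand}. Every path is thus equivalent to one violating $\Phi_w$, and the degree of observability is $0$.\qed

\subsection{Proof of Proposition~\ref{prop:ps}}
It is PSPACE-complete to decide whether a nondeterministic finite automaton $(Q,\{a,b\},\delta,q_0,F)$ rejects some word~\cite{SM}. By adding a rejecting sink, we may assume that no set $\delta(q,c)$ is empty.

The system has the states $Q\times\{a,b\}$ and two absorbing states $\mathit{yes}$ and $\mathit{no}$. It starts at $(q_0,a)$. The successors of $(q,c)$ are all $(q',c')$ with $q'\in\delta(q,c')$, together with $\mathit{yes}$ if $q\in F$ and $\mathit{no}$ otherwise. They are equally likely. The agent observes $c$ at $(q,c)$, and $\#$ at both absorbing states. Only $\mathit{no}$ is labelled $p$.

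A path satisfying $\F p$ follows a non-accepting run on some word $w$ and then stays in $\mathit{no}$. Each such path has positive probability. It is equivalent to a path violating $\F p$ iff $w$ also has an accepting run. Since every word has a run, the numerator of $\DD_{x,1}(\F p)$ is positive iff some word is rejected. In that case the denominator is positive too, and the sentence holds. Otherwise the term is $0$ or undefined, and the sentence fails.\qed

\section{Equivalence with Real Arithmetic}
\label{app:reals}
We prove Theorem~\ref{thm:reals} by giving reductions in both directions.

\paragraph{From real arithmetic to \psl}
Take one agent with perfect observation and $S=\Act=\{0,1\}$. Action $a$ leads to state $a$ with probability $1$, and $p$ labels state $1$. At state $0$, the term $\rho_x=\PP_x(\X p)$ takes every value in $[0,1]$ as the strategy $x$ varies. The map $t\mapsto t^{-1}+(t-1)^{-1}$ sends $(0,1)$ onto $\mathbb R$.

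Given a sentence of real arithmetic, written with $\exists$ as its only quantifier, replace each occurrence of a variable $x$ in a term by $\rho_x^{-1}+(\rho_x+(-1))^{-1}$. Replace each $\exists x\,\psi$ by $\exists x.(0<\rho_x\land\rho_x<1\land\psi)$. The result is a \psl\ sentence of linear length, and it holds at state $0$ iff the given sentence is true.

\paragraph{Sharing subformulas}
For the converse we construct, in time $\hat n^{O(1)}$, a sentence of real arithmetic that is true iff $\varphi$ holds at the given state. This is polynomial time when $\ell$ is bounded.

Say that a formula $\mathfrak f(z,y)$ \emph{defines} a function $f$ if, for all tuples $z$ in the domain of $f$, it holds exactly when $y=f(z)$. For $z_1,\dots,z_j$ in the domain, the conjunction $\bigwedge_iy_i=f(z_i)$ is equivalent to
\begin{equation}\label{e6}
\forall z\,\forall y\,\Big[\bigvee_i(z=z_i\land y=y_i)\ \to\ \mathfrak f(z,y)\Big],
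\end{equation}
which contains only one copy of $\mathfrak f$ (see~\cite{SM,FR}).

\begin{lemma}\label{lem:def}
For each test, the functions $(s,\kappa,r)\mapsto u_{s,\kappa}(r)$ and $(s,\kappa,r)\mapsto v_{s,\kappa}(r)$ of Lemma~\ref{lem:test}, with $s$ and $\kappa$ written as bit vectors, are defined by formulas computable in time $\hat n^{O(1)}$.
\end{lemma}
\begin{proof}
We treat $u$, as $v$ is identical. Let $h=\hat n^{O(1)}$ bound the heights. Then
\[
u_{s,\kappa}(r)=\sum_{e_0,\dots,e_N}\gamma(s,\kappa,e_0,\dots,e_N)\;2^{e_0}\,r_1^{e_1}\cdots r_N^{e_N}.
\]
Here the $e_i$ range over $(h+1)$-bit numbers. The factor $\gamma\in\{-1,0,1\}$ is the sign of the coefficient of $r_1^{e_1}\cdots r_N^{e_N}$, multiplied by bit $e_0$ of its absolute value.

By Lemma~\ref{lem:test}, the conditions $\gamma=1$ and $\gamma=-1$ are decidable in space $\hat n^{O(1)}$. The construction of Stockmeyer and Meyer~\cite{SM} expresses them, in time $\hat n^{O(1)}$, by quantified Boolean formulas whose free variables are the bits of the arguments. Restricting real quantifiers to $\{0,1\}$ gives a formula that defines $\gamma$.

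If $e$ has bits $b_0,\dots,b_h$, then $t^e=\prod_i(1-b_i+b_it_i)$, where $t_0=t$ and $t_{i+1}=t_i^2$. Quantifying the $t_i$ existentially, we can therefore define the summand by a formula of length $\hat n^{O(1)}$.

Finally, sum out the $(N+1)(h+1)$ bits one at a time. Each round passes from a function $f(z,b)$ to $f(z,0)+f(z,1)$. By \eqref{e6}, it uses the previous formula once and adds $\hat n^{O(1)}$ symbols.\qed
\end{proof}

\paragraph{From \opsl\ to real arithmetic}
For a state subformula $\psi$, let $g_\psi\colon S\times\Delta\to\{0,1\}$ give its truth value. We define $g_\psi$ by induction, using the formula for each immediate state subformula only once.
\begin{itemize}
\item For an atom, list the states at which it holds. For the connectives, use $g_{\neg\chi}=1-g_\chi$ and $g_{\chi\lor\chi'}=\max(g_\chi,g_{\chi'})$.
\item Let $\sigma$ and $\sigma'$ range over tuples of reals that encode a strategy. Then $y=g_{\exists x.\chi}(s,r)$ iff
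\[
\exists\sigma\,\forall\sigma'\,\exists y'\,\big[y'\le y\ \land\ y=g_\chi(s,r[x\mapsto\sigma])\ \land\ y'=g_\chi(s,r[x\mapsto\sigma'])\big].
\]
The two uses of $g_\chi$ are merged by \eqref{e6}. We read $\forall x$ as $\neg\exists x\neg$.
\item For a test $\psi$, quantify existentially over the bits of $\kappa=(E,\lambda)$ and two reals $u,v$. Require that $E$ is the set of positive coordinates of $r$. For each $\chi\in\Max(\psi)$, require $\bigwedge_{t\in S}\lambda(\chi,t)=g_\chi(t,r)$, using \eqref{e6}. These conditions force $\kappa$ to be the pattern of $r$. Require $u=u_{s,\kappa}(r)$ and $v=v_{s,\kappa}(r)$, using Lemma~\ref{lem:def}. Finally, require $y=1$ if $v\ne0\land uv\bowtie0$, and $y=0$ otherwise. By Lemma~\ref{lem:test}, this defines $g_\psi$.
\end{itemize}
Each of the $O(n)$ nodes contributes $\hat n^{O(1)}$ symbols, computable in time $\hat n^{O(1)}$. The sentence $\exists r\,(r\in\Delta\land g_\varphi(s,r)=1)$ is true iff $\varphi$ holds at $s$. This proves Theorem~\ref{thm:reals}.\qed

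\end{document}
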